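# An elementary convergence proof for the grouped-sample approximation of distributionally robust optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Cui and Chen (2026) approximate a distributionally robust optimization (DRO) problem, with a Lipschitz loss and a compact decision set, by the maximum of a fixed number of group averages. Their main theorem asserts that optimal values and solutions converge with probability 1 under capacity, provided that the samples are i.i.d. under sublinear expectation and that events of capacity one are closed under finite intersections. We give a short proof in which the only limit theorem used is Kolmogorov's strong law. The key observation is that these two hypotheses force the ambiguity set to be a single distribution. The proof yields quasi-sure convergence and needs no weak compactness, uniform integrability or moments of order above one. We also show that the conclusion can fail if the samples are defined on a separate space and the intersection hypothesis is imposed only on the capacity of a single observation.

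**Keywords** sublinear expectation, distributionally robust optimization, capacity, sample average approximation

**MSC(2020)** 90C15, 60F15

## 1 Introduction

This paper concerns the approximation from samples of the distributionally robust optimization (DRO) problem

$$\min_{u\in U}\ \Phi(u),\qquad \Phi(u):=\sup_{P\in\mathcal P}E_P(\ell(u;\xi)). \tag{1.1}$$

Here $U\subset\mathbb R^s$ is nonempty and compact, $\ell:\mathbb R^s\times\mathbb R^t\to\mathbb R$ is continuous, and the ambiguity set $\mathcal P$ is a nonempty family of Borel probability distributions on $\Xi\subset\mathbb R^t$. We impose the following conditions on the loss.

**Assumption 1.1.** *(a) There is a measurable $\kappa:\Xi\to[0,\infty)$ with $K:=\sup_{P\in\mathcal P}E_P(\kappa(\xi))<\infty$ such that $|\ell(u;\xi)-\ell(u';\xi)|\leqslant\kappa(\xi)\|u-u'\|$ for all $u,u'\in U$ and $\xi\in\Xi$.*

*(b) For some $u_0\in U$, the function $\ell(u_0;\cdot)$ is integrable under every $P\in\mathcal P$, and $\sup_{P\in\mathcal P}|E_P(\ell(u_0;\xi))|<\infty$.*

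The worst-case expectation in (1.1) is a sublinear expectation in the sense of Peng [4]. Building on the estimator of Jin and Peng [3], Cui and Chen [1] split the samples $\xi^1,\dots,\xi^{mn}$ into $m$ consecutive groups of size $n$ and study the discrete problem

$$\min_{u\in U}\ \Phi_n(u),\qquad \Phi_n(u):=\max_{1\leqslant k\leqslant m}\Phi_{k,n}(u),\qquad \Phi_{k,n}(u):=\frac1n\sum_{i=1}^n\ell(u;\xi^{i+(k-1)n}). \tag{1.2}$$

Their main result [1, Theorem 3.8] states that, for fixed $m$, the optimal values and solutions of (1.2) converge to those of (1.1) with probability 1 under capacity. Its hypotheses are Assumption 1.1, weak compactness of $\mathcal P$, uniform integrability and a $(1+\alpha)$-th moment of the loss, samples that are i.i.d. under sublinear expectation, and an *intersection hypothesis*: finitely many events of capacity one have an intersection of capacity one.

The proof in [1], which is the only one we know, combines a covering argument and a result of Sun and Xu [8] with Song's strong law of large numbers (LLN) under sublinear expectation [7, Theorem 3.6]. That strong law rests in turn on a weak compactness argument and on a rate for Peng's weak LLN obtained by Stein's method [6]. We avoid this theory by first determining what the intersection hypothesis implies.

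The closest precedent is due to Zhang [10, Proposition 4.1], who showed that a different hypothesis, continuity of the capacity, forces a sublinear expectation to be linear on functions of an i.i.d. sequence. Our Lemma 3.2 is an analogue for the intersection hypothesis, proved by the classical gliding hump technique. The remaining steps follow the textbook consistency argument for sample average approximation [5, Theorems 5.3 and 7.48], and we write them out in full.

We obtain three results.

(i) If the samples are i.i.d. under sublinear expectation and $\mathcal P$ has more than one element, then there are two disjoint events of capacity one. Hence the intersection hypothesis forces $\mathcal P$ to be a singleton.

(ii) For such samples, Assumption 1.1 and the intersection hypothesis give quasi-sure convergence of optimal values and solutions for every fixed $m$. This contains [1, Theorem 3.8].

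(iii) For every fixed $m$, the convergence of optimal values can fail if the samples are defined on a separate space and the intersection hypothesis is imposed only on the capacity of a single observation.

By (i), the theorem does not cover any problem with genuine ambiguity. This is a consequence of its own hypotheses, and we add no restriction to them.

Section 2 fixes the setting. Section 3 contains the whole proof of the theorem. Section 4 gives the example in (iii), and Section 5 concludes.

**Notations:** We write $C_{b,Lip}(\Xi^n)$ for the bounded Lipschitz functions on $\Xi^n$, $P^n$ for the $n$-fold product of $P$, and $(v)_+=\max(v,0)$. For $A,B\subset\mathbb R^s$, put $\mathbb D(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$. The normal distribution with mean $\mu$ and standard deviation $\sigma$ is $\mathcal N(\mu,\sigma)$.

## 2 Preliminaries

### 2.1 Sublinear expectation

Let $\mathcal Q$ be a nonempty family of probability measures on a measurable space $(\Omega,\mathcal F)$. For bounded measurable $X:\Omega\to\mathbb R$, set $\hat E(X)=\sup_{Q\in\mathcal Q}E_Q(X)$. The samples are measurable maps $\xi^i:\Omega\to\Xi$, $i\geqslant1$.

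**Definition 2.1.** The samples are *i.i.d. under $\hat E$ with ambiguity set $\mathcal P$* if, for every $n\geqslant1$ and $\varphi\in C_{b,Lip}(\Xi^n)$,

$$\hat E(\varphi(\xi^1,\dots,\xi^n))=\hat E(\psi(\xi^1,\dots,\xi^{n-1})),\qquad \psi(x):=\sup_{P\in\mathcal P}\int_\Xi\varphi(x,y)\,P(dy). \tag{2.1}$$

The function $\psi$ is again bounded and Lipschitz. For $n=1$ it is a constant.

**Remark 2.2.** Identity (2.1) combines Peng's two conditions [4]: $\xi^n$ is independent of $(\xi^1,\dots,\xi^{n-1})$, and $\xi^n$ has the same distribution as $\xi$. In [1, Definitions 2.3–2.5] these are required for Borel test functions, so samples that are i.i.d. in the sense of [1] satisfy Definition 2.1.

### 2.2 Capacity

The capacity associated with $\hat E$ is $\mathcal V(A)=\sup_{Q\in\mathcal Q}Q(A)$, $A\in\mathcal F$.

**Definition 2.3.** A property holds *with probability 1 (w.p.1) under $\mathcal V$* if it holds on some $\Omega_0\in\mathcal F$ with $\mathcal V(\Omega_0)=1$. It holds *quasi-surely (q.s.)* if $\Omega_0$ can be chosen with $Q(\Omega_0)=1$ for every $Q\in\mathcal Q$.

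The second notion implies the first. The intersection hypothesis [1, Assumption 3.4] reads as follows.

**Assumption 2.4.** *If $A_1,\dots,A_J\in\mathcal F$ all have capacity one, then $\mathcal V(A_1\cap\dots\cap A_J)=1$.*

**Remark 2.5.** In [1], the same capacity appears in this hypothesis and in the conclusion, and the events on which the averages converge are subsets of $\Xi$. This is the case $\Omega=\Xi$, $\mathcal Q=\mathcal P$ of our setting. A general $(\Omega,\mathcal F,\mathcal Q)$ also covers samples constructed on a product space. Assumption 2.4 then refers to events in that space, which are the events intersected in the proofs of [1, Lemmas 3.6 and 3.7]. Section 4 treats the remaining interpretation.

### 2.3 Two classical facts

**Theorem 2.6.** *(Kolmogorov's strong LLN, see [2, Theorem 2.4.1]) If $X_1,X_2,\dots$ are i.i.d. and integrable under a probability measure $Q$, then $\frac1n\sum_{i=1}^nX_i\to E_Q(X_1)$ $Q$-almost surely.*

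**Proposition 2.7.** *A Borel probability measure on a metric space is determined by its integrals of bounded Lipschitz functions.*

Indeed, for a nonempty closed set $F$, the functions $(1-r\operatorname{dist}(\cdot,F))_+$ decrease to the indicator of $F$ as $r\to\infty$, and closed sets determine the measure.

## 3 Convergence properties of the discrete problem (1.2)

Throughout this section, the samples satisfy Definition 2.1.

### 3.1 Reduction to a single distribution

We begin with a standard comparison with product measures.

**Lemma 3.1.** *(i) If $P$ is a convex combination of elements of $\mathcal P$, then*

$$\int\varphi\,dP^n\leqslant\hat E(\varphi(\xi^1,\dots,\xi^n)),\qquad n\geqslant 1,\ \varphi\in C_{b,Lip}(\Xi^n). \tag{3.1}$$

*(ii) If $\mathcal P=\{P\}$, then under every $Q\in\mathcal Q$ the samples are i.i.d. in the classical sense with distribution $P$.*

*Proof.* With $\psi$ as in (2.1), we have $\int\varphi(x,y)P(dy)\leqslant\psi(x)$. This proves (3.1) for $n=1$. For $n>1$, Fubini's theorem, induction and (2.1) give

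$$\int\varphi\,dP^n\leqslant\int\psi\,dP^{n-1}\leqslant\hat E(\psi(\xi^1,\dots,\xi^{n-1}))=\hat E(\varphi(\xi^1,\dots,\xi^n)).$$

If $\mathcal P=\{P\}$, the same induction gives equality throughout. Hence $E_Q(\varphi(\xi^1,\dots,\xi^n))\leqslant\int\varphi\,dP^n$ for every $Q\in\mathcal Q$. Replacing $\varphi$ by $-\varphi$ turns this into an equality, and (ii) follows from Proposition 2.7. □

**Lemma 3.2.** *If $\mathcal P$ has more than one element, then there are two disjoint events of capacity one. Consequently, Assumption 2.4 implies that $\mathcal P$ is a singleton.*

*Proof.* Let $P_0\ne P_1$ belong to $\mathcal P$. By Proposition 2.7 and an affine normalization, there is $h\in C_{b,Lip}(\Xi)$ with $\int h\,dP_0=0$ and $\int h\,dP_1=1$. Put $c=\sup|h|$, $h_n(x)=\frac1n\sum_{i=1}^nh(x^i)$ for $x\in\Xi^n$, and $H_n=h_n(\xi^1,\dots,\xi^n)$.

Consider an interval $I=(p-\delta,p+\delta)\subset(0,1)$ with $\delta>0$, and let $P=(1-p)P_0+pP_1$. Under $P^n$, the function $h_n$ has mean $p$ and variance at most $c^2/n$. The function $\varphi=(1-|h_n-p|/\delta)_+$ is Lipschitz and lies between $0$ and the indicator of $\{h_n\in I\}$. Thus (3.1) gives

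$$\mathcal V(H_n\in I)\geqslant\int\varphi\,dP^n\geqslant1-\frac{c}{\delta\sqrt n}\longrightarrow1. \tag{3.2}$$

We now choose $C_j\in\mathcal F$ and $Q_j\in\mathcal Q$, $j\geqslant1$, such that

$$Q_j(C_j)>1-2^{-j},\qquad Q_i(C_j)<2^{-j}\quad\text{for } i<j. \tag{3.3}$$

Given $Q_1,\dots,Q_{j-1}$, take $j2^j$ disjoint nonempty open intervals $I\subset(0,1)$. By (3.2), for large $n$ the corresponding disjoint events $\{H_n\in I\}$ all have capacity greater than $1-2^{-j}$. The measure $\sum_{i<j}Q_i$ has total mass less than $j$, so it gives mass less than $2^{-j}$ to one of these events. Call that event $C_j$, and pick $Q_j$ with $Q_j(C_j)>1-2^{-j}$.

The events $D_j=C_j\setminus\bigcup_{i>j}C_i$ are pairwise disjoint, and (3.3) yields

$$Q_j(D_j)\geqslant1-2^{-j}-\sum_{i>j}2^{-i}=1-2^{1-j}\longrightarrow 1.$$

Therefore the disjoint events $\bigcup_{j\text{ odd}}D_j$ and $\bigcup_{j\text{ even}}D_j$ both have capacity one. □

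**Remark 3.3.** Estimate (3.2) is the easy half of Peng's weak LLN; compare [11, Corollary 2.3(c)]. If $\Omega$ is Polish, $\mathcal Q$ is weakly compact and the samples are quasi-continuous, Lemma 3.2 can also be deduced from [7, Theorem 3.6], by prescribing two different limits for $H_n$. Without regularity assumptions that route is unavailable, since sample averages may converge to the same constant at every point even when the upper and lower means differ; see Terán [9] and [11, Theorem 2.3]. The argument above needs no topology on $\Omega$.

### 3.2 Convergence of optimal values and solutions

Under Assumption 1.1, each $\ell(u;\cdot)$ is integrable under each $P\in\mathcal P$, and $\Phi$ is finite and $K$-Lipschitz on $U$. Let $v^*$ and $S^*$ be the optimal value and solution set of (1.1), and let $v_n$ and $S_n$ be those of (1.2). Both sets are nonempty by compactness. Put

$$\epsilon_n=\max_{u\in U}|\Phi_n(u)-\Phi(u)|.$$

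**Lemma 3.4.** *Let Assumption 1.1 hold and let $\mathcal P=\{P\}$. Then $\epsilon_n\to0$ q.s. for every fixed $m$.*

*Proof.* For each integer $r\geqslant1$, choose a finite set $U_r\subset U$ with $\mathbb D(U,U_r)\leqslant1/r$. Let $\mathcal G$ be the countable family consisting of $\kappa$ and the functions $\ell(u;\cdot)$ with $u\in\bigcup_rU_r$. Write $a_n(f)=\frac1n\sum_{i=1}^nf(\xi^i)$ and $a_0(f)=0$, and define

$$\Omega_0=\{a_n(f)\to E_P(f(\xi))\text{ for all }f\in\mathcal G\}\in\mathcal F.$$

By Lemma 3.1(ii) and Theorem 2.6, $Q(\Omega_0)=1$ for every $Q\in\mathcal Q$.

Fix a point of $\Omega_0$. For $f\in\mathcal G$, the average of $f$ over the $k$-th group is

$$a_{k,n}(f):=k\,a_{kn}(f)-(k-1)\,a_{(k-1)n}(f),$$

which also tends to $E_P(f(\xi))$. Since $\Phi_{k,n}$ is $a_{k,n}(\kappa)$-Lipschitz and $\Phi$ is $K$-Lipschitz,

$$\epsilon_n\leqslant\max_{1\leqslant k\leqslant m}\Big\{\max_{u\in U_r}|\Phi_{k,n}(u)-\Phi(u)|+\frac{a_{k,n}(\kappa)+K}{r}\Big\}.$$

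The right-hand side tends to $2K/r$ as $n\to\infty$, and $r$ is arbitrary. □

**Theorem 3.5.** *Let the samples be i.i.d. under $\hat E$ with ambiguity set $\mathcal P$, and let Assumptions 1.1 and 2.4 hold. Then, for every fixed $m\geqslant1$,*

$$v_n\to v^*\quad\text{and}\quad\mathbb D(S_n,S^*)\to0\qquad\text{as }n\to\infty$$

*quasi-surely, and in particular w.p.1 under $\mathcal V$.*

*Proof.* By Lemmas 3.2 and 3.4, $\epsilon_n\to0$ q.s. Fix a point at which this holds. Then $|v_n-v^*|\leqslant\epsilon_n\to0$, and every $u\in S_n$ satisfies

$$\Phi(u)\leqslant v_n+\epsilon_n\leqslant v^*+2\epsilon_n. \tag{3.4}$$

For $\eta>0$, the compact set $\{u\in U:\operatorname{dist}(u,S^*)\geqslant\eta\}$ is either empty or the minimum of $\Phi$ on it exceeds $v^*$. By (3.4), it does not meet $S_n$ for large $n$. Hence $\mathbb D(S_n,S^*)\to0$. □

**Remark 3.6.** Taking $\Omega=\Xi$ and $\mathcal Q=\mathcal P$ gives [1, Theorem 3.8]. We have not used the weak compactness and uniform integrability in [1, Assumption 1.1(c)(d)], nor the $(1+\alpha)$-th moment condition in [1, Lemma 3.6]. The uniform convergence statements [1, Lemmas 3.6 and 3.7] are also recovered, by the proof of Lemma 3.4.

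## 4 The role of the intersection hypothesis

One might place the samples on a separate space $\Omega$ and require the intersection property only of the one-observation capacity

$$\mathcal V_1(A)=\sup_{P\in\mathcal P}P(A),\qquad A\subset\Xi\text{ Borel}.$$

This would admit genuine ambiguity, such as the normal families in [1, Remark 3.5]. Under that interpretation, however, the conclusion is false, even for one of those families.

**Proposition 4.1.** *Fix $m\geqslant1$ and let*

$$\Xi=\mathbb R,\quad U=[0,2\pi],\quad\ell(u;\xi)=\cos(\xi-u),\quad\mathcal P=\{\mathcal N(\mu,1/m):\mu\in[0,2\pi]\}.$$

*Then the following statements hold.*

*(i) Assumption 1.1 holds, $\ell$ is bounded, $\mathcal P$ is weakly compact, and the sets of $\mathcal V_1$-capacity one are closed under finite intersections.*

*(ii) There are samples satisfying (2.1), even for all bounded Borel test functions.*

*(iii) For every $n$ and all values of the samples, $v^*-v_n\geqslant1/(2m^2)$.*

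*Proof.* (i) We may take $\kappa=1$. The map $\mu\mapsto\mathcal N(\mu,1/m)$ is continuous in total variation. Hence $\mathcal P$ is weakly compact and the supremum defining $\mathcal V_1(A)$ is attained. It follows that $\mathcal V_1(A)=1$ exactly when $\mathbb R\setminus A$ is Lebesgue null, which gives the intersection property.

(ii) Let $\xi^n$ be the coordinates of $\Omega=\mathbb R^{\mathbb N}$. Let $\mathcal Q$ consist of the laws under which, for every $n$, the conditional distribution of $\xi^n$ given the earlier coordinates is $\mathcal N(\mu_n(\xi^1,\dots,\xi^{n-1}),1/m)$, for some Borel functions $\mu_n$ with values in $[0,2\pi]$.

For bounded Borel $\varphi$, the supremum defining $\psi$ in (2.1) can be taken over rational $\mu$, so $\psi$ is Borel. Conditioning on the first $n-1$ coordinates gives "$\leqslant$" in (2.1). For the reverse inequality, fix $\epsilon>0$ and leave $\mu_1,\dots,\mu_{n-1}$ arbitrary. Let $\mu_n(x)$ be the first rational, in a fixed enumeration of those in $[0,2\pi]$, for which the integral exceeds $\psi(x)-\epsilon$. This choice is Borel and gives "$\geqslant$" up to $\epsilon$.

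(iii) The expectation of $\cos(\xi-u)$ under $\mathcal N(\mu,1/m)$ is $e^{-1/(2m^2)}\cos(\mu-u)$. Thus $\Phi$ is constant and

$$v^*=e^{-1/(2m^2)}\geqslant1-\frac1{2m^2}.$$

On the other hand, each group average has the form $\Phi_{k,n}(u)=\rho_k\cos(u-\theta_k)$ with $0\leqslant\rho_k\leqslant1$. Some open arc of the circle of length $2\pi/m$ contains none of $\theta_1,\dots,\theta_m$. Evaluate $\Phi_n$ at its midpoint and use $\cos x\leqslant1-2x^2/\pi^2$ for $0\leqslant x\leqslant\pi$. This gives

$$v_n\leqslant\Big(\cos\frac\pi m\Big)_+\leqslant\Big(1-\frac2{m^2}\Big)_+\leqslant1-\frac1{m^2},$$

and (iii) follows. □

**Remark 4.2.** A positive statement survives under genuine ambiguity. Let Assumption 1.1 hold, and suppose that one $P\in\mathcal P$ attains the supremum in (1.1) for all $u\in U$. Suppose also that under some $Q\in\mathcal Q$ the samples are classically i.i.d. with distribution $P$. The proofs of Lemma 3.4 and Theorem 3.5, run with this $P$ and $Q$, give both limits $Q$-almost surely, hence w.p.1 under $\mathcal V$. Assumption 2.4 is not needed here.

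## 5 Conclusion

For samples that are i.i.d. under sublinear expectation, the intersection hypothesis reduces the ambiguity set to one distribution. Under Assumption 1.1, the convergence theorem of [1] then follows from Kolmogorov's strong law, quasi-surely and with fewer hypotheses. Proposition 4.1 shows that the intersection property for a single observation is not enough. A consistency theorem for (1.2) with fixed $m$ and genuine ambiguity therefore needs a different condition, such as the one in Remark 4.2.
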